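# The Price of Open-Loop Control in Drift Optimization of Regulated Brownian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drift optimization fixes a deterministic shift of the input to a regulated process, whereas stochastic control reacts to the state. This paper determines how much is lost by not reacting. We consider Brownian networks with an arbitrary horizon and an arbitrary continuous nominal drift. Any feedback control that removes work can be replaced by $1+\varepsilon$ times its mean, and congestion then grows by a factor of at most $K/(\varepsilon\log(e/\varepsilon))$. Against a controller who sees the entire future, the factor is $K/\varepsilon$. For uniformly open networks, $K$ does not depend on the number of stations. Both orders are sharp, and for one station we find the exact leading constants. Consequently, under polynomial holding and effort costs, drift optimization approximates closed-loop control within a constant factor.

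## 1. Introduction

This paper studies the *value of feedback* in the drift optimization model of Zhou, Honnappa and Pasupathy (2025). Consider the problem

$$
\text{minimize}\quad J(U):=\sum_{i=1}^d\int_0^T\mathbb E\big[X^U_i(t)^p\big]\,dt+\mathbb E\,c(U),\qquad X^U:=\Gamma(A+Z-U). \tag{P}
$$

Here $Z$ is a $d$-dimensional Brownian motion and $\Gamma$ is the Skorokhod regulator of an open network with reflection matrix $R=I-Q$. The continuous function $A$ contains the initial state and the nominal netput. The control is $U$, and $c$ is a convex cost of effort.

When $U$ is deterministic, (P) is a drift optimization problem in the variable $F=A-U$, and simulation-based mathematical programming applies. When $U$ may depend on the past, (P) is a stochastic control problem, governed in the Markovian case by a $d$-dimensional Hamilton–Jacobi–Bellman equation. Zhou et al. contrast the two formalisms and argue for the first on modelling grounds. We ask how far apart their optimal values can be.

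One might expect no uniform answer. The horizon is arbitrary, and the nominal drift and the price of effort may vary on every time scale. Nevertheless, the gap is bounded independently of all three.

### 1.1. Examples

**Example 1.** A manager can turn work away or buy extra service. If $U'$ and $V'$ are the cumulative amounts, then $U=U'+RV'$, so $R^{-1}U$ is nondecreasing. This monotonicity is the only structure we require of a control. The effort cost may involve arbitrary time-varying prices.

**Example 2.** Let $\pi_0$ be the law of $Z$ and $\pi_F$ the law of $Z+F$. The information projection problem of Selk, Haskell and Honnappa (2021) minimizes $\mathbb E\,\Phi(Z+F)+D_{KL}(\pi_F\|\pi_0)$ over deterministic $F$. Its closed-loop counterpart has value $-\log\mathbb E e^{-\Phi(Z)}$. Our question here is how well Gaussian shifts approximate this free energy.

### 1.2. Contributions

Our deterministic competitor to a random control $U$ is the *averaged control*

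$$\bar U_\varepsilon(t):=(1+\varepsilon)\,\mathbb E\,U(t).$$

1. **(Uniform guarantee)** Theorem 1 bounds the congestion under $\bar U_\varepsilon$ by $K/(\varepsilon\log(e/\varepsilon))$ times the congestion under a feedback control $U$. For clairvoyant $U$ the factor is $K/\varepsilon$. If the nominal system is never overloaded, one may take $\varepsilon=0$ and the factor is $K$. The constant is independent of $T$, $A$ and $U$, and also of $d$ when the network is uniformly open.

2. **(Sharp constants)** For one station and linear holding cost, the worst-case factors are $(1+o(1))/(\varepsilon\log(1/\varepsilon))$ and $(1+o(1))/\varepsilon$. Theorem 2 gives the constants for every $p$. No other deterministic control with the same total effort improves them.

3. **(Optimal values)** Corollary 1 shows that drift optimization solves (P) within a constant factor when effort costs grow with degree $q$. For $d=p=1$, the worst-case factor is asymptotic to $q/\log^2q$. Corollary 2 gives a constant-factor guarantee for Example 2.

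The proof rests on one observation. A controller that keeps a Brownian workload near level $M$ must incur idleness or effort at a rate of order $1/M$. Under the averaged control, all of the mean idleness and a fraction $\varepsilon$ of the mean effort become deterministic spare capacity. This capacity appears where and when the controller kept the queue short.

### 1.3. Roadmap

Section 2 discusses related work and Section 3 fixes notation. Section 4 bounds the spare capacity from below. Section 5 converts that bound into the uniform guarantee, and Section 6 proves sharpness. Section 7 treats optimal values, and Section 8 concludes. The longer proofs of supporting results are in the appendices.

## 2. Positioning and Prior Art

### 2.1. Drift rate control.

Ata, Harrison and Shepp (2005) solve a stationary one-dimensional feedback problem explicitly. Ata, Harrison and Si (2023) compute feedback controls for networks numerically. Armony, Atar and Honnappa (2019) study an open-loop Brownian problem arising from appointment scheduling. To our knowledge, no uniform comparison of the open-loop and closed-loop values has been given for time-varying data, even with one station.

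### 2.2. Static and dynamic policies.

Ratios of this kind are called adaptivity gaps (Dean, Goemans and Vondrák, 2008). Besbes, Elmachtoub and Sun (2022) and Bergquist and Elmachtoub (2023) prove universal guarantees for static prices in Markovian service systems. The idea of averaging a dynamic policy to obtain a static one appears in that literature. Its comparisons use the stationary distributions of time-homogeneous models, which are unavailable here.

### 2.3. Extra capacity and future information.

Trading information for a factor $1+\varepsilon$ of resources follows Kalyanasundaram and Pruhs (2000), whose schedulers still react to the state.

The closest queueing result is that of Spencer, Sudan and Xu (2014). For a stationary overloaded queue with a diversion budget, they show that the optimal online delay diverges logarithmically in heavy traffic, while the clairvoyant delay stays bounded. Our lower-bound examples are Brownian versions of their policies. The new content is the upper bound: to leading order, this stationary example is the worst among all time-varying environments, and networks lose only a further constant factor.

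### 2.4. Bounds for time-varying queues.

Lemma 4 is a Brownian, finite-horizon form of a bound of Rolski (1986), and we prove it by his rearrangement method. The last-passage functionals in Lemma 3 are the standard ones for queues in series (Glynn and Whitt, 1991).

## 3. Key Definitions and Notation

Let $C$ be the space of continuous maps $[0,T]\to\mathbb R^d$ with the supremum norm. Vector inequalities are coordinatewise. For an interval $I$ with endpoints $s\le t$, write $f(I)=f(t)-f(s)$. Throughout, $B$ is a standard scalar Brownian motion.

**Definition 1 (Regulator and workload).** Let $Q\ge0$ have spectral radius less than one, so that $R^{-1}=\sum_{k\geq0}Q^k$. For $y\in C$ with $y(0)\ge0$, let $L=L(y)$ be the unique solution of

$$L_i(t)=\max_{s\le t}\big(-y_i(s)+(QL(s))_i\big)^+. \tag{1}$$

Set $\Gamma(y)=y+RL(y)$ and $\mathcal W(y)=R^{-1}\Gamma(y)=R^{-1}y+L(y)$. For scalar $y$ with $y(0)=0$, set $\Gamma_0(y)(t)=\max_{s\le t}(y(t)-y(s))$.

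These maps are Lipschitz and nonanticipating. Moreover, $L(y)$ is the least nonnegative nondecreasing $\ell$ with $y+R\ell\ge0$ (Harrison and Reiman, 1981; Chen and Yao, 2001, Chapter 7). Clearly $0\le\Gamma\le\mathcal W$. Minimality gives

$$\mathcal W(y-Rv)\le\mathcal W(y),\qquad \mathcal W(x+y)\le R^{-1}x+\mathcal W(y) \tag{2}$$

for every nondecreasing $v\in C$ with $v(0)=0$ and every nonnegative $x\in C$.

**Definition 2 (Controls).** Let $Z$ be a driftless Brownian motion with respect to a given filtration, with $Z(0)=0$ and covariance $\Sigma$. Let $A\in C$ satisfy $A(0)\ge0$. A *control* is a continuous process $U$ such that $V=R^{-1}U$ is nondecreasing, $V(0)=0$ and $\mathbb EV(T)<\infty$. It is a *feedback* control if it is adapted. A general control may depend on the whole path of $Z$, and we call it *clairvoyant*.

**Definition 3 (Congestion).** Fix $p\in[1,\infty)$. For a scalar or vector process $X$, put
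$$\|X\|_p=\Big(\sum_i\int_0^T\mathbb E|X_i(t)|^p\,dt\Big)^{1/p}.$$
The *congestion* under $U$ is $\|X^U\|_p$.

Let $\mu_p=(\int_0^\infty x^pe^{-x}dx)^{1/p}$, so that $\mu_1=1$ and $\mu_p\le p$. For $\theta>0$, the variable $\sup_{s\ge0}(B(s)-\theta s)$ is exponential and has $L^p$ norm $\mu_p/(2\theta)$.

### 3.1. Key Assumptions

**Assumption 1.** Every coordinate of $\xi:=R^{-1}Z$ has a positive variance rate $\sigma_i^2$.

This holds if $\Sigma$ is nonsingular, and it is in force throughout. Put $\sigma=\max_i\sigma_i/\min_i\sigma_i$. Ratios of congestions are unchanged by rescaling space, so in bounding them we take $1\le\sigma_i\le\sigma$.

**Assumption 2 (Uniformly open network).** All row sums and column sums of $Q$ are at most $\rho<1$.

Assumption 2 is needed only to make the constants independent of $d$.

## 4. Spare Capacity of a Controlled Network

Fix a control $U$ and $\varepsilon\in[0,1]$. With $a=R^{-1}A$ and $L=L(A+Z-U)$, the workload is

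$$W=R^{-1}X^U=a+\xi-V+L\ \ge0 .$$

Define the deterministic functions

$$m=\mathbb EW,\qquad v=\mathbb EV,\qquad \ell=\mathbb EL,\qquad w_i(t)=\big(\mathbb EW_i(t)^p\big)^{1/p}.$$

By (2), $W\le\mathcal W(A+Z)$, whose supremum has all moments. Dominated convergence shows that all four functions are finite and continuous. Also $m=a-v+\ell$ and $0\le m\le w$. We call

$$\lambda:=\ell+\varepsilon v$$

the *spare capacity*. It is nondecreasing and vanishes at $0$. The first lemma explains the name.

**Lemma 1.** *Let $G=\mathcal W(R(\xi-\lambda))$. Then $0\le X^{\bar U_\varepsilon}\le m+G$.*

*Proof.* Since $a-(1+\varepsilon)v=m-\lambda$, we have $A+Z-\bar U_\varepsilon=Rm+R(\xi-\lambda)$. The path $Rm=\mathbb EX^U$ is nonnegative, so (2) applies. ∎

It remains to show that $\lambda$ grows quickly wherever $w$ is small.

**Definition 4.** A pair $(\gamma,D)$ of positive numbers is *admissible* if, for every station $i$, every $M>0$ and every interval $I\subset[0,T]$ of length $DM^2$,

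$$\frac1{|I|}\int_Iw_i(t)\,dt\le M\quad\Longrightarrow\quad\lambda_i(I)\ge\frac{\gamma|I|}{2M}.$$

Let $\psi(z)=\mathbb E(B(1)-z)^+$. For $\varepsilon\in(0,1]$, let $z_\varepsilon>0$ be the unique solution of $\psi(z)=\varepsilon z/2$. Since $\log\psi(z)\sim-z^2/2$, we have

$$z_\varepsilon^2\sim2\log(1/\varepsilon)\ \text{ as }\varepsilon\to0,\qquad \inf_{0<\varepsilon\le1}\frac{z_\varepsilon^2}{\log(e/\varepsilon)}>0. \tag{3}$$

**Lemma 2.** *Let $0<\eta\le1/2$ and $\omega=1/(1-\eta)$. The following pairs are admissible.*

*(a) For a feedback control and $0<\varepsilon\le1$, the pair $\big(\varepsilon z_\varepsilon^2/(2\omega^2),\ 4\omega^2/(\eta z_\varepsilon^2)\big)$.*

*(b) For any control and $0<\varepsilon\le1$, the pair $(\varepsilon/32,\,32)$.*

*(c) For any control and $\varepsilon=0$, provided $a$ is nonincreasing, the pair $(1/16,\,32)$.*

*(d) For any control and $0<\varepsilon\le\varepsilon_0$, the pair $(\varepsilon\mu_p/\omega^3,\,D_0)$, where $\varepsilon_0$ and $D_0$ depend only on $p$ and $\eta$.*

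The proof is in Appendix A. The logarithm in (a) arises because a feedback controller can avoid idleness only by holding a buffer against Gaussian fluctuations it has not yet seen.

## 5. Performance of the Averaged Control

**Theorem 1.** *Under Assumption 2, let $K=c_0\,p\,\sigma^2(1-\rho)^{-4}$, where $c_0\geq e$ is a suitable absolute constant. The following hold for every $T$, every $A$ and every $\varepsilon\in(0,1]$.*

*(a) Every feedback control satisfies*
$$\|X^{\bar U_\varepsilon}\|_p\le\frac{K}{\varepsilon\log(e/\varepsilon)}\,\|X^U\|_p .$$

*(b) Every clairvoyant control satisfies $\|X^{\bar U_\varepsilon}\|_p\le (K/\varepsilon)\|X^U\|_p$.*

*(c) If $R^{-1}A$ is nonincreasing, every clairvoyant control satisfies $\|X^{\mathbb EU}\|_p\le K\|X^U\|_p$.*

*Without Assumption 2, the same bounds hold with $K$ depending only on $p$, $Q$ and $\Sigma$.*

We first reduce the network to queues in series. We then cut time into blocks adapted to the size of $w$, and compare each block with a stationary queue.

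Put $\zeta=\xi-\lambda$. For a *route* $\mathbf i=(i_1,\dots,i_n)$, define

$$G_{\mathbf i}(t)=\max_{t=s_0\ge s_1\ge\dots\ge s_n\ge0}\ \sum_{k=1}^n\big(\zeta_{i_k}(s_{k-1})-\zeta_{i_k}(s_k)\big)\ \geq 0.$$

Suppose the row sums of $Q$ are at most $\rho<1$. Let $\mathbf E_i$ denote expectation over the route $(i_1,\dots,i_N)$ of a killed Markov chain with transition matrix $Q$ and $i_1=i$. The path $\zeta$ is held fixed in this expectation.

**Lemma 3.** *Pathwise, $G_i(t)\le\mathbf E_i\,G_{\mathbf i}(t)$.*

*Proof.* Substitute $y=R\zeta$ and $L=G-\zeta$ in (1). The term at $s=0$ vanishes, so the positive part may be dropped:
$$G_i(t)=\max_{s\le t}\big[\zeta_i(t)-\zeta_i(s)+(QG(s))_i\big].$$
The function $G'_i(t)=\mathbf E_iG_{\mathbf i}(t)$ is bounded because $\mathbf E_iN<\infty$. Fixing $s_1=s$ and conditioning on the first transition gives
$$G_i'(t)\ge\zeta_i(t)-\zeta_i(s)+(QG'(s))_i\qquad(s\le t).$$
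Hence $\sup_{i,t}(G_i-G_i')^+\le\rho\sup_{i,t}(G_i-G_i')^+$, and so $G\le G'$. ∎

**Lemma 4.** *Let $r$ be a positive step function on $[0,T]$ and $\kappa(t)=\int_0^tr$. Then, for $\varsigma>0$,*
$$\|\Gamma_0(\varsigma B-\kappa)\|_p\le\mu_p\,\varsigma^2\,\|1/(2r)\|_p .$$

**Proposition 1.** *Let $(\gamma,D)$ be admissible, let $0<\eta\le1/2$, and put*
$$\Theta=\frac{\mu_p\sigma^2}{(1-\eta)\gamma}+\frac{2\gamma D}{\eta}. \tag{4}$$
*Then every route of length $n$ satisfies*
$$\|G_{\mathbf i}\|_p\le(2n-1)^2\,\Theta\sum_{k=1}^n\|W_{i_k}\|_p .$$

Both results are proved in Appendix B.

*Proof of Theorem 1.* Let $N^*$ be geometric, with $\mathbb P(N^*>k)=\rho^k$. It stochastically dominates the route length from any starting station. Lemma 3, Minkowski's inequality, Proposition 1 and the Markov property give

$$\|G_i\|_p\le4\Theta\,\mathbf E_i\Big[N^2\sum_{k=1}^N\|W_{i_k}\|_p\Big]\le4\Theta\sum_{k\ge0}\mathbb E(k+N^*)^2\sum_j(Q^k)_{ij}\|W_j\|_p .$$

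If $N^{**}$ is an independent copy of $N^*$, then

$$\sum_{k\ge0}\rho^k\,\mathbb E(k+N^*)^2=\frac{\mathbb E(N^{**}-1+N^*)^2}{1-\rho}\le\frac8{(1-\rho)^3}.$$

Under Assumption 2, the operator norm of $Q$ on $\ell^p$ is at most $\rho$. Therefore
$$\|G\|_p\le\frac{32\,\Theta}{(1-\rho)^3}\|W\|_p,\qquad \|m\|_p\le\|W\|_p\le\frac{\|X^U\|_p}{1-\rho}.$$
By Lemma 1,

$$\|X^{\bar U_\varepsilon}\|_p\le\frac{1+32\,\Theta}{(1-\rho)^4}\,\|X^U\|_p .$$

Take $\eta=1/2$. Parts (a), (b) and (c) of Lemma 2 give, respectively,

$$\Theta=\frac{16\mu_p\sigma^2}{\varepsilon z_\varepsilon^2}+16\varepsilon,\qquad \Theta=\frac{64\mu_p\sigma^2}{\varepsilon}+4\varepsilon,\qquad \Theta=32\mu_p\sigma^2+8 .$$

The three claims follow from (3) and the inequality $\varepsilon\log(e/\varepsilon)\le1$.

For general $Q$, let $x=R^{-1}\mathbf 1$, so that $Qx=x-\mathbf 1\le\rho x$ for some $\rho<1$. Measure station $i$ in units of $x_i$. This preserves (1) and the classes of controls, and it makes all row sums at most $\rho$. The operator norm of $Q^k$ on $\ell^p$ is then at most $d\rho^k$, and the same argument applies. ∎

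## 6. Asymptotically Sharp Constants

In this section $d=1$ and $Q=0$. Let $K_{\rm fb}(\varepsilon)$ be the least constant such that
$$\|X^{\bar U_\varepsilon}\|_p\le K_{\rm fb}(\varepsilon)\|X^U\|_p$$
for all $T$, all $A$ and all feedback controls. Define $K_{\rm cv}(\varepsilon)$ in the same way for clairvoyant controls.

**Theorem 2.** *As $\varepsilon\to0$,*
$$K_{\rm fb}(\varepsilon)\sim\frac{\mu_p}{\varepsilon\log(1/\varepsilon)},\qquad K_{\rm cv}(\varepsilon)\sim\frac1\varepsilon .$$
*Both statements remain true if $\|X^{\bar U_\varepsilon}\|_p$ is replaced by the infimum of $\|X^u\|_p$ over deterministic controls $u$ with $u(T)\le(1+\varepsilon)\mathbb EU(T)$.*

The lower bounds come from a steadily overloaded queue.

**Lemma 5.** *Let $Z=B$ and $A(t)=t/2$, and let $T\to\infty$.*

*(a) For fixed $y>0$, deterministic controls with $u(T)\le(1+y)T/2$ satisfy $\|X^u\|_p\ge(\mu_p/y-o(1))T^{1/p}$, uniformly in $u$.*

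*(b) For each $b>0$ there are feedback controls with $\|X^U\|_p\le bT^{1/p}$ and $2U(T)/T\to(1-e^{-b})^{-1}$ in every $L^q$, $q<\infty$.*

*(c) There are clairvoyant controls with $\|X^U\|_p\le\mu_pT^{1/p}$ and $2U(T)/T\to1$ in every $L^q$, $q<\infty$.*

*Proof.* (a) Fix $\tau>0$. For $t\ge\tau$, time reversal gives
$$\mathbb EX^u(t)^p\ge\mathbb E\Big[\max_{0\le r\le\tau}\big(B(r)+r/2-(u(t)-u(t-r))\big)\Big]^p .$$
The right side is a convex, nonincreasing functional of the function $r\mapsto u(t)-u(t-r)$. The average of this function over $t\in[\tau,T]$ is at most $r\,u(T)/(T-\tau)$. By Jensen's inequality,
$$\|X^u\|_p^p\ge(T-\tau)\,\mathbb E\Big[\max_{0\le r\le\tau}(B(r)-\theta_Tr)\Big]^p,\qquad\theta_T=\frac{(1+y)T}{2(T-\tau)}-\frac12 .$$
Let $T\to\infty$, so that $\theta_T\to y/2$, and then let $\tau\to\infty$.

(b) Let $U$ reflect the process downward at level $b$. Then $X=X^U$ stays in $[0,b]$. Itô's formula for $X+e^{-X}$ gives
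$$(1-e^{-b})U(T)=\frac T2+\int_0^T(1-e^{-X})\,dB+1-X(T)-e^{-X(T)} .$$
Apart from $T/2$, the right side is $O(\sqrt T)$ in every $L^q$.

(c) Put $Y=A+B$ and $U(t)=\min_{[t,T]}Y-\min_{[0,T]}Y$. By minimality, $L\le-\min_{[0,T]}Y$. Hence $X^U(t)\le Y(t)-\min_{[t,T]}Y$, which is stochastically dominated by a unit exponential. Finally, $U(T)=T/2+B(T)-\min_{[0,T]}Y$. ∎

*Proof of Theorem 2.* Every route has length one, so Lemma 1 and Proposition 1 bound the ratio by $1+\Theta$. Parts (a) and (d) of Lemma 2 give, for small $\varepsilon$,

$$K_{\rm fb}(\varepsilon)\le1+\frac{2\mu_p\omega^3}{\varepsilon z_\varepsilon^2}+\frac{4\varepsilon}{\eta^2},\qquad K_{\rm cv}(\varepsilon)\le1+\frac{\omega^4}{\varepsilon}+\frac{2\varepsilon\mu_pD_0}{\eta}.$$

Let $\varepsilon\to0$, use (3), and then let $\eta\to0$. This proves the upper bounds.

For the feedback lower bound, use Lemma 5(b) with $e^{-b}=\varepsilon/\log(1/\varepsilon)$. For large $T$, Lemma 5(a) applies to every permitted $u$, with any fixed
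$$y>y_0:=\frac{1+\varepsilon}{1-e^{-b}}-1 .$$
The constant is therefore at least $\mu_p/(by_0)$, where $y_0\sim\varepsilon$ and $b\sim\log(1/\varepsilon)$. For the clairvoyant lower bound, combine Lemma 5(c) with Lemma 5(a) for any $y>\varepsilon$. ∎

## 7. Comparison of Optimal Values

Let $c:C\to[0,\infty]$ be convex and lower semicontinuous. We say that $c$ has *degree* $q\ge1$ if $c(\theta u)\le\theta^qc(u)$ for all $\theta\ge1$ and all $u$. Let $J_{\rm det}\ge J_{\rm fb}\ge J_{\rm cv}$ be the infima of (P) over deterministic, feedback and clairvoyant controls. Below, $K\ge e$ is the constant of Theorem 1.

**Corollary 1.**

*(a) If $c$ has degree $q$, then $J_{\rm det}\le(Kq)^pJ_{\rm cv}$.*

*(b) If $R^{-1}A$ is nonincreasing, then $J_{\rm det}\le K^pJ_{\rm cv}$ with no growth condition on $c$. In particular, $c$ may encode any closed convex feasible set.*

*(c) Let $d=p=1$ and $Q=0$. Over all $T$, $A$ and $c$ of degree $q$, the worst-case ratios satisfy, as $q\to\infty$,*
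$$\sup\frac{J_{\rm det}}{J_{\rm fb}}\sim\frac q{\log^2q},\qquad\sup\frac{J_{\rm det}}{J_{\rm cv}}\sim\frac q{\log q}.$$

*Proof.* Jensen's inequality gives $c(\mathbb EU)\le\mathbb Ec(U)$. With Theorem 1(c), this proves (b). If $c$ has degree $q$, then $c(\bar U_\varepsilon)\le(1+\varepsilon)^q\,\mathbb Ec(U)$. Theorem 1(b) with $\varepsilon=1/q$ proves (a).

For the upper bounds in (c), apply Theorem 2 with $\varepsilon=(\log q-3\log\log q)/q$. For this choice, $(1+\varepsilon)^q\le q/\log^3q$.

For the lower bounds, use the setting of Lemma 5 with
$$c(u)=\frac T{\log q}\Big|\frac{2u(T)}T\Big|^q,\qquad y=q^{1/q}-1 .$$
Then $y\ge(\log q)/q$ and $y\sim(\log q)/q$. If $u(T)>(1+y)T/2$, then $c(u)\ge Tq/\log q\ge T/y$. Otherwise Lemma 5(a) applies. Thus $\liminf_TJ_{\rm det}/T\ge1/y$.

On the other hand, Lemma 5(b) with $b=\log q$ and Lemma 5(c) give, for $q\geq 2$,
$$\limsup_T\frac{J_{\rm fb}}T\le\log q+\frac4{\log q},\qquad \limsup_T\frac{J_{\rm cv}}T\le1+\frac1{\log q}.$$
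Dividing proves the lower bounds. ∎

In Example 2 the controls need not be monotone, but the conclusion survives.

**Corollary 2.** *Suppose Assumption 2 holds and $\Sigma$ is nonsingular. Let $\chi$ be the condition number of $S=R^{-1}\Sigma R^{-\top}$. For $h>0$, let $\Phi(z)=h\sum_i\int_0^T\Gamma(A+z)_i(t)^p\,dt$. Then*
$$-\log\mathbb Ee^{-\Phi(Z)}\le\inf_F\big\{\mathbb E\Phi(Z+F)+D_{KL}(\pi_F\|\pi_0)\big\}\le-K'\log\mathbb Ee^{-\Phi(Z)},$$
*where $F$ ranges over the Cameron–Martin space and $K'$ depends only on $p$, $\rho$ and $\chi$.*

*Proof.* The first inequality is the Gibbs variational principle. The measure $d\pi^*\propto e^{-\Phi}d\pi_0$ satisfies
$$\mathbb E_{\pi^*}\Phi+D_{KL}(\pi^*\|\pi_0)=-\log\mathbb Ee^{-\Phi(Z)}.$$

Let $c(u)=\frac12\int_0^T\dot u^\top\Sigma^{-1}\dot u\,dt$ on the Cameron–Martin space and $c=\infty$ elsewhere, so that $c(F)=D_{KL}(\pi_F\|\pi_0)$. We use Föllmer's theorem (Föllmer, 1985; Lehec, 2013): a law $\pi^*$ of finite relative entropy is the law of $Z-U$, on a suitable probability space, where $Z\sim\pi_0$ and $\mathbb Ec(U)=D_{KL}(\pi^*\|\pi_0)$.

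Put $V=R^{-1}U$ and $U'(t)=R\int_0^t(\dot V)^+$. Then $U'$ is a control. Since $c(U)=\frac12\int\dot V^\top S^{-1}\dot V$, we have $c(U')\le\chi c(U)$. By (2), $X^{U'}\le R^{-1}X^U$, so $\|X^{U'}\|_p\le\|X^U\|_p/(1-\rho)$. Now apply Corollary 1(a) to the cost $c/h$ with $q=2$, noting that $\sigma^2\le\chi$. ∎

### 7.1. Discussion

The same averaged control satisfies Theorem 1 on every initial interval $[0,T']$. Integrating the $p$-th powers over $T'$ extends the theorem to any nonincreasing time weight, including discounting.

A terminal cost admits no such guarantee. Take $d=T=1$, $Q=0$, $A=0$ and $Z=B$. Let $U$ remove the content observed at time $1-\delta$ at a constant rate over $[1-\delta,1]$. Then $\mathbb EU(1)\le1$ and
$$\mathbb EX^U(1)\le\mathbb E\max_{1-\delta\le s\le1}(B(1)-B(s))\le\sqrt\delta .$$
Every deterministic control with $u(1)\le k$, however, has $\mathbb EX^u(1)\ge\psi(k)>0$. So no fixed multiple of the effort can replace feedback when the aim is to be empty at a deadline.

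## 8. Conclusions and Future Directions

For running holding costs in Brownian networks, the value of feedback is bounded uniformly over time-varying environments. Solving the drift optimization problem therefore gives a constant-factor solution of the control problem. The averaged control serves only as a certificate, so the feedback solution never has to be computed.

We have not optimized the constants for fixed $\varepsilon$, and we do not claim that the dependence on $\rho$ and $\sigma$ is sharp. For feedback controls with $d=p=1$, it would be interesting to find the best constant in Theorem 1(c). The driftless queue with a reflecting upper barrier suggests the value $2$. Dynamic routing and idleness penalties lie outside our model and also remain open.

## Appendix A. Proofs from Section 4

### A.1. Proof of Lemma 2

Fix a station $i$ and drop its index, except on $\sigma_i$. Let $I=[t_0,t_0+h]$ with $h=DM^2$ and $\int_Iw\le Mh$. Suppose, for a contradiction, that $\lambda(I)<\gamma h/(2M)$. In parts (b) and (c), take $\eta=1/2$.

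Put $\tau=\eta h$ and $\Delta_rf(t)=f(t+r)-f(t)$. Let $\langle\cdot\rangle$ denote the average over $t\in[t_0,t_0+h-\tau]$. For nondecreasing $f$ and $0\le r\le\tau$, Fubini's theorem gives $\langle\Delta_rf\rangle\le\omega rf(I)/h$. Hence

$$\langle\Delta_\tau\ell\rangle<\frac{\omega\gamma\tau}{2M},\qquad\varepsilon\langle\Delta_rv\rangle\le\frac{\omega\gamma r}{2M}. \tag{5}$$

Since $0\le m\le w$, we also have

$$\langle m(\cdot+\tau)\rangle\le\omega M,\qquad\langle\Delta_rm\rangle\le\frac1{h-\tau}\int_{t_0+h-\tau}^{t_0+h}w\ \le\ \omega M-\langle w\rangle . \tag{6}$$

In particular, $\omega M-\langle w\rangle\ge0$.

For each $t$, the process $\beta_t(r)=-\Delta_r\xi(t)/\sigma_i$ is a standard Brownian motion. Now use $W(t+r)\ge0$, the monotonicity of $V$ and $L$, and the identity $a=m+v-\ell$. Pathwise, for $0\le r\le\tau$,

$$W(t)+\Delta_\tau L(t)\ \ge\ \sigma_i\beta_t(r)-\Delta_ra(t)\ \ge\ \sigma_i\beta_t(r)-\Delta_rm(t)-\Delta_rv(t). \tag{7}$$

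**Part (a).** Take $r=\tau$ in (7). Since $\Delta_\tau L\ge0$,
$$\Delta_\tau L(t)\ge\Big(\sigma_i\beta_t(\tau)-[W(t)-m(t)]-m(t+\tau)-\Delta_\tau v(t)\Big)^+ .$$
For a feedback control, the centered variable $W(t)-m(t)$ is independent of $\beta_t$. Jensen's inequality and $\sigma_i\ge1$ give
$$\Delta_\tau\ell(t)\ge\sqrt\tau\ \psi\Big(\frac{m(t+\tau)+\Delta_\tau v(t)}{\sqrt\tau}\Big).$$
The stated pair has $\sqrt\tau=2\omega M/z_\varepsilon$ and $\gamma\tau/(2M)=\varepsilon M$. Average over $t$, and use (5), (6) and the fact that $\psi$ is convex and decreasing:
$$\omega\varepsilon M>\sqrt\tau\,\psi\big(2\omega M/\sqrt\tau\big)=\sqrt\tau\,\psi(z_\varepsilon)=\omega\varepsilon M .$$
This is a contradiction.

**Part (c).** Here $\Delta_ra\le0$, $\omega=2$ and $\tau=16M^2$. Maximize the first inequality of (7) over $r$, take expectations and average over $t$. This gives
$$2M+M\ \ge\ \langle w\rangle+\langle\Delta_\tau\ell\rangle\ \ge\ \sqrt{32/\pi}\,M,$$
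which is false because $\sqrt{32/\pi}>3$.

**Parts (b) and (d).** Put $\theta=\omega\gamma/(2\varepsilon)$ and $k=\eta D$, so that $\tau=kM^2$. Let
$$S_k=\max_{0\le s\le k}(B(s)-\theta s),$$
and let $s^*$ be the first maximizer. Note that $B(s^*)\ge0$. Let $H\ge0$ be a bounded functional of $B|_{[0,k]}$ with $L^{p'}$ norm at most one, where $1/p+1/p'=1$. Then $\mathbb EH\le1$.

Evaluate these functionals on $B(s)=\beta_t(M^2s)/M$. Take $r=r^*:=M^2s^*$ in (7), multiply by $H$ and take expectations. Hölder's inequality gives
$$w(t)+\|H\|_\infty\,\Delta_\tau\ell(t)\ge\mathbb E\Big[H\big(MB(s^*)-\Delta_{r^*}v(t)-\Delta_{r^*}m(t)\big)\Big].$$
The joint law of $(B,s^*,H)$ does not depend on $t$, so we may average over $t$ inside the expectation. By (5), $\langle\Delta_{r^*}v\rangle\le M\theta s^*$ and $\langle\Delta_\tau\ell\rangle\le\varepsilon\theta kM$. Together with (6), this yields

$$\mathbb E[HS_k]\le\omega+\varepsilon\theta k\|H\|_\infty . \tag{8}$$

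For (b), we have $\omega=2$, $\theta=1/32$ and $k=16$. With $H=1$, the left side of (8) is at least $\sqrt{32/\pi}-1/2>5/2$. The right side is at most $5/2$, a contradiction.

For (d), we have $\theta=\mu_p/(2\omega^2)$. As $k\to\infty$, the $L^p$ norm of $S_k$ increases to $\omega^2>\omega$. By duality and truncation, there are $k$ and a bounded $H$, depending only on $p$ and $\eta$, with $\mathbb E[HS_k]>\omega$. Set $D_0=k/\eta$. Then (8) fails for all sufficiently small $\varepsilon$. ∎

## Appendix B. Proofs from Section 5

### B.1. Proof of Lemma 4

By scaling, take $\varsigma=1$. We use the rearrangement inequality of Lorentz (1953) in the form given by Tchen (1980): if $f$ is continuous and supermodular, and $Y_1,\dots,Y_n$ are bounded and identically distributed, then
$$\mathbb Ef(Y_1,\dots,Y_n)\le\mathbb Ef(Y_1,\dots,Y_1).$$

Let $\phi(y)=\max_{0\le k\le n}(y_1+\dots+y_k)$. For $i<j$, as a function of $(y_i,y_j)$ it has the form $\max(b_0,\ y_i+b_1,\ y_i+y_j+b_2)$ with $b_0\ge0$. The right derivative of $\phi^p$ in $y_j$ is
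$$p\,\phi^{p-1}\,\mathbf 1\{y_i+y_j+b_2\ge\max(b_0,y_i+b_1)\},$$
which is nondecreasing in $y_i$. So $\phi^p$ is supermodular. With $\delta=T/n$, it follows that
$$f(x)=\mathbb E\Big[\max_{0\le k\le n}\big(B(k\delta)-\delta(x_1+\dots+x_k)\big)\Big]^p$$
is supermodular. Moreover, $f(x,\dots,x)\le(\mu_p/(2x))^p$ for $x>0$.

Extend $r$ periodically to $\mathbb R$. If $t$ is uniform on $[0,T]$, each variable $r(t-j\delta)$ has the law of $r(t)$. Therefore
$$\int_0^Tf\big(r(t-\delta),\dots,r(t-n\delta)\big)\,dt\le\mu_p^p\int_0^T(2r(t))^{-p}\,dt .$$

Let $n\to\infty$. The Riemann sums of the step function $r$ converge uniformly. By Fatou's lemma, the same bound holds with the integrand on the left replaced by
$$\mathbb E\Big[\max_{0\le s\le T}\Big(B(s)-\int_{t-s}^tr\Big)\Big]^p .$$
Restricting the maximum to $s\le t$ and reversing time shows that this is at least $\mathbb E\,\Gamma_0(B-\kappa)(t)^p$. ∎

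### B.2. Proof of Proposition 1

**Step 1: blocks.** Fix $\delta>0$ and put $f=\delta+\max_kw_{i_k}$. For an interval $I$, let $M_I=(|I|^{-1}\int_If^p)^{1/p}\ge\delta$.

Starting at $0$, cut $[0,T]$ into consecutive blocks. End a block $I$ the first time that $|I|=DM_I^2$, and call such a block *complete*. Complete blocks have length at least $D\delta^2$, so there are finitely many. The last block may be cut short by $T$, in which case $|I|<DM_I^2$. Take the blocks closed on the left and open on the right, except that the last contains $T$.

Let $M(t)=M_I$ for $t\in I$, so that $\|M\|_p=\|f\|_p$. Define
$$\kappa(t)=\int_0^t\frac{\gamma}{2M(s)}\,ds,\qquad g(t)=\frac{\gamma D}2M(t),$$
and write $g_I$ for the value of $g$ on $I$. Every block has $\kappa(I)\le g_I$. By Jensen's inequality and admissibility, every complete block has $\lambda_{i_k}(I)\ge\kappa(I)$ for all $k$.

Fix $t=s_0\ge\dots\ge s_n$. Consider a block that meets $[s_n,t]$ and contains none of the $s_k$. It is complete, and it lies within a single interval $[s_k,s_{k-1}]$. Consequently

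$$\sum_{k=1}^n\big(\lambda_{i_k}(s_{k-1})-\lambda_{i_k}(s_k)\big)\ge\kappa(t)-\kappa(s_n)-\sum_{k=0}^ng(s_k). \tag{9}$$

**Step 2: the error terms.** For $0<\alpha\le1$, put
$$g_\alpha(t)=\sup_{s\le t}\big[g(s)-\alpha(\kappa(t)-\kappa(s))\big]\ \ge g(t).$$
Suppose $g_\alpha(t)>g(t)$. Then some earlier, and hence complete, block $I$ with right endpoint $t_I$ satisfies
$$g_I\ge g_\alpha(t)>g(t),\qquad 0\le\kappa(t)-\kappa(t_I)\le g_I/\alpha .$$
At such a time $M(t)<M_I$, so $\dot\kappa(t)\ge\gamma/(2M_I)$. The set of times associated with a given $I$ therefore has measure at most
$$\frac{g_I}{\alpha}\cdot\frac{2M_I}{\gamma}=\frac{|I|}\alpha .$$
Summing over blocks gives $\|g_\alpha\|_p^p\le(1+1/\alpha)\|g\|_p^p$. In particular,

$$\|g_\alpha\|_p\le\frac{\gamma D}{\alpha}\|f\|_p . \tag{10}$$

**Step 3: dividing the capacity.** Write the noise collected along the route as
$$\sum_{k=1}^n\big(\xi_{i_k}(s_{k-1})-\xi_{i_k}(s_k)\big)=\sum_{k=1}^n\big(\xi_{i_k}(t)-\xi_{i_k}(s_k)\big)-\sum_{k=2}^n\big(\xi_{i_k}(t)-\xi_{i_k}(s_{k-1})\big).$$
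The right side has $2n-1$ terms. Give each of them the share $\alpha_1=(1-\eta)/(2n-1)$ of $\kappa(t)-\kappa(s_n)$. Give each of $g(s_1),\dots,g(s_n)$ the share $\alpha_2=\eta/n$. Since $\kappa(s_n)\le\kappa(s_k)$ for all $k$, inequality (9) yields
$$G_{\mathbf i}\le\sum_{k=1}^n\Gamma_0(\xi_{i_k}-\alpha_1\kappa)+\sum_{k=2}^n\Gamma_0(-\xi_{i_k}-\alpha_1\kappa)+(n+1)\,g_{\alpha_2}.$$

By Lemma 4, each reflected term has norm at most $\mu_p\sigma^2\|f\|_p/(\alpha_1\gamma)$. Together with (10), this gives
$$\|G_{\mathbf i}\|_p\le\Big[\frac{(2n-1)^2\mu_p\sigma^2}{(1-\eta)\gamma}+\frac{n(n+1)\gamma D}{\eta}\Big]\|f\|_p\le(2n-1)^2\,\Theta\,\|f\|_p .$$
Finally, $\|f\|_p\le\delta T^{1/p}+\sum_k\|W_{i_k}\|_p$. Letting $\delta\to0$ completes the proof. ∎
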